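\documentclass[9pt,final,twocolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Regret and Violation Bounds for Decentralized Online Learning in Noncooperative Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The decentralized primal-dual mirror descent algorithm of Meng, Li, Hong, Chen and Wang for games with time-varying costs and coupled constraints is revisited in this paper. Their bounds on the dynamic regrets and on the constraint violation are both derived from one energy inequality, for the same algorithm and the whole range of stepsizes. The proof needs no a priori bound on the dual iterates, no consensus rate for them, and no auxiliary dual comparison vector. As in the original proof, the regret bound involves a bound on the optimal dual variable, and this dependence is made explicit. A two-player example with linear regret shows that it cannot be removed. The violation bound is shown to be free of it.
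\end{abstract}

\section{Introduction}
When selfish players share limited resources, the natural solution concept is the \emph{generalized Nash equilibrium} (GNE). If costs and constraints change over time and are disclosed only after each decision, the players can at best track a moving GNE. Their success is measured by dynamic regrets and by the accumulated violation of the shared constraints.

For players who communicate only with their neighbors, Lu, Li and Wang \cite{lu} bounded both quantities under time-invariant constraints. Meng, Li, Hong, Chen and Wang \cite[Theorem 1]{meng} then treated time-varying constraints and general Bregman divergences. Their proof follows the regularized Lagrangian analysis of \cite{mahdavi,yi}. It bounds the dual iterates, deduces a consensus rate for them, compares them with an arbitrary vector $\lambda$, and finally optimizes over $\lambda$. Several of the required estimates are imported from \cite{lu,yi}. The same scheme is used for bandit feedback in \cite{bandit}, and for the static regret of a different algorithm in \cite{meng2}. No other proof of \cite[Theorem 1]{meng} is known to the author.

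Another approach regards the dual variable as a queue. For a single decision maker, Neely and Yu \cite[Lemmas 2--4]{neely} combined the drift of the squared queue length with the primal step, and read the violation off the queue; see also \cite{chen}. In distributed optimization, a drift argument was applied in \cite{wang} to the average of the dual variables, with a separate consensus estimate.

In this paper, the queue approach is applied to the stacked dual vector of all players. The useful observation is that disagreement among the dual variables causes an error that is linear in the disagreement, whereas averaging lowers the squared norm by a quadratic amount. Completing a square therefore replaces the dual consensus analysis. The contributions are as follows.
\begin{itemize}
\item[1)] Both bounds of \cite[Theorem 1]{meng} receive a short, self-contained proof (Theorem \ref{thm1}).
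\item[2)] The constants in \cite{meng} contain a bound $\Lambda$ on the optimal dual variable, which is treated there as independent of the horizon. It is shown that this independence does not follow from the six numbered assumptions, that the regret bound of \cite{meng} can fail without it, and that the violation bound does not need it. A regret bound without $\Lambda$ is also given (Corollary \ref{cor1}).
\end{itemize}

Section \ref{sec2} fixes the setting, and Section \ref{sec3} contains the algorithm and the bounds. The example is given in Section \ref{sec4}, followed by the conclusion in Section \ref{sec5}. Two lemmas are proved in the Appendix.

{\em Notations.} Write $[N]:=\{1,\ldots,N\}$, and let $col(\cdot)$ stack its arguments into one column. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\otimes$ is the Kronecker product. Vector inequalities and the positive part $[\cdot]_+$ are entrywise. The letter $C$ denotes a positive constant that may change from line to line. This constant and those in $\mathcal{O}(\cdot)$ depend only on the quantities $N,\sigma,\mu_0,K,L,M,H,\mu$ introduced below.

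\section{Preliminaries}\label{sec2}
The assumptions are those of \cite{meng}, with the same numbering.

\subsection{Graph Theory}
The $N$ players communicate over an undirected graph with weight matrix $A=(a_{ij})$. Here $a_{ij}>0$ if $i=j$ or if $i$ and $j$ are adjacent, and $a_{ij}=0$ otherwise.
\begin{assumption}\label{as1}
The graph is connected, $A$ is symmetric, and every row of $A$ sums to one.
\end{assumption}

For $v\in\mathbb{R}^N$, expanding the squares gives the familiar variance identity (cf. \cite{nedic})
\begin{align*}
\|v\|^2-\|Av\|^2=\sum_{i,j}a_{ij}\big(v_j-(Av)_i\big)^2.
\end{align*}
If the right side vanishes, then $v_j=(Av)_i=v_i$ along every edge, so $v$ is constant. By compactness of the unit sphere, there is thus a $\sigma\in(0,1)$ such that
\begin{align}\label{mix}
\|Av\|\leq\sigma\|v\|\quad\text{if $v$ has a zero entry or zero sum.}
\end{align}
Applied to each coordinate, (\ref{mix}) also covers vector-valued entries.

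\subsection{Bregman Divergence}
Player $i$ has an action set $\Omega_i\subseteq\mathbb{R}^{n_i}$ and a differentiable $\mu_0$-strongly convex function $\phi_i$ on it, where $\mu_0>0$. Its Bregman divergence is $D_{\phi_i}(\xi,\zeta):=\phi_i(\xi)-\phi_i(\zeta)-\langle\nabla\phi_i(\zeta),\xi-\zeta\rangle$.
\begin{assumption}\label{as2}
Each $D_{\phi_i}$ is $K$-Lipschitz in its first argument.
\end{assumption}
\begin{assumption}\label{as3}
Each $D_{\phi_i}$ is convex in its second argument.
\end{assumption}

On $\Omega:=\Omega_1\times\cdots\times\Omega_N$, put $\phi(x):=\sum_i\phi_i(x_i)$ and $D(x,y):=\sum_iD_{\phi_i}(x_i,y_i)$. The definitions give $D(x,y)\geq\frac{\mu_0}{2}\|x-y\|^2$ and
\begin{align}\label{three}
\langle x-y,\nabla\phi(y)-\nabla\phi(z)\rangle=D(x,z)-D(x,y)-D(y,z).
\end{align}

\subsection{Problem Formulation}
At time $t$, player $i$ has a cost $J_{i,t}(x_i,x_{-i})$, where $x_{-i}$ collects the other actions, and a constraint function $g_{i,t}:\mathbb{R}^{n_i}\to\mathbb{R}^m$. Define
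\begin{align*}
g_t(x)&:=\sum_{i=1}^Ng_{i,t}(x_i),\qquad X_t:=\{x\in\Omega\mid g_t(x)\leq0\},\\
F_t(x)&:=col(\nabla_1J_{1,t}(x),\ldots,\nabla_NJ_{N,t}(x)),
\end{align*}
where $\nabla_i$ is the gradient in $x_i$. Jacobians are also denoted by $\nabla$.
\begin{assumption}\label{as4}
Each $\Omega_i$ is nonempty, compact and convex. The function $J_{i,t}$ and the entries of $g_{i,t}$ are differentiable and convex in $x_i$. Each $X_t$ is nonempty and satisfies Slater's condition.
\end{assumption}

As in \cite[(8), (9)]{meng}, Assumption \ref{as4} is understood to include uniform bounds: for all $i$, $t$ and $x\in\Omega$,
\begin{align*}
\|x_i\|,\ \|g_{i,t}(x_i)\|\leq L,\qquad\|\nabla_iJ_{i,t}(x)\|,\ \|\nabla g_{i,t}(x_i)\|\leq M.
\end{align*}
\begin{assumption}\label{as5}
Each $\nabla_iJ_{i,t}$ is $H$-Lipschitz on the set of all $(x_i,x_{-i})$ with $x_i\in\Omega_i$ and $x_{-i}$ arbitrary.
\end{assumption}
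\begin{assumption}\label{as6}
There is a $\mu>0$ such that $\langle F_t(x)-F_t(y),x-y\rangle\geq\mu\|x-y\|^2$ for all $t$ and $x,y\in\Omega$.
\end{assumption}

The variational GNE is the unique $x_t^*\in X_t$ with $\langle F_t(x_t^*),x-x_t^*\rangle\geq0$ for all $x\in X_t$ \cite[Theorem 2.3.3]{fp}. It minimizes a linear function on $X_t$, so Slater's condition provides a Karush--Kuhn--Tucker multiplier $\nu_t\in\mathbb{R}^m_+$. That is, $\nu_t^\top g_t(x_t^*)=0$ and
\begin{align}\label{kkt}
\langle F_t(x_t^*)+\nabla g_t(x_t^*)^\top\nu_t,x-x_t^*\rangle\geq0,\quad\forall x\in\Omega.
\end{align}
By Assumption \ref{as6}, (\ref{kkt}) and the convexity of $g_t$, every $x\in\Omega$ satisfies
\begin{align}\label{mono}
\mu\|x-x_t^*\|^2\leq\langle F_t(x),x-x_t^*\rangle+\nu_t^\top(g_t(x)-g_t(x_t^*)).
\end{align}

For joint actions $x_1,\ldots,x_T$, the dynamic regrets, the constraint violation and the path length of the equilibria are
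\begin{align*}
Reg_i(T)&:=\sum_{t=1}^T\big(J_{i,t}(x_{i,t},x_{-i,t}^*)-J_{i,t}(x_t^*)\big),\\
R_g(T)&:=\Big\|\Big[\sum_{t=1}^Tg_t(x_t)\Big]_+\Big\|,\quad
\Phi_T^*:=\sum_{t=1}^T\|x_{t+1}^*-x_t^*\|.
\end{align*}

\section{Main Result}\label{sec3}
The method of \cite{meng} is recalled as Algorithm \ref{alg1}. Throughout, its stepsizes are those of \cite[Theorem 1]{meng}, namely
\begin{align}\label{steps}
\alpha_t=\frac{1}{t^{a_1}},\quad\beta=\frac{1}{(T+1)^{a_2}},\quad\gamma=\frac{1}{(T+1)^{1-a_2}},
\end{align}
with $0<a_1<\frac12$ and $\frac23<a_2<1$. Note that $\sum_{t=1}^T\alpha_t\leq2T^{1-a_1}$.

The Lagrangian in \cite{meng} weights the constraint by $\gamma$. Accordingly, the optimal dual variable $\lambda_t^*$ is used there through (\ref{kkt}) with $\nu_t=\gamma\lambda_t^*$; see \cite[Appendix C]{meng} and \cite[(4)]{lu}. As in \cite[(17)]{meng}, let $\Lambda$ be a number such that
\begin{align}\label{Lam}
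\|\lambda_t^*\|=\|\nu_t\|/\gamma\leq\Lambda,\quad t\in[T].
\end{align}

\begin{algorithm}[!htbp]
\caption{Primal-Dual Mirror Descent of \cite{meng}}\label{alg1}
Player $i$ stores a dual variable $\lambda_{i,t}\in\mathbb{R}^m$ and an estimate ${\bf x}_{i,t}=col(x_{i1,t},\ldots,x_{iN,t})$ of the joint action, with $x_{ii,t}=x_{i,t}$.

{\bf Initialization:} $x_{i,1}\in\Omega_i$ is arbitrary, $x_{ih,1}=0$ for $h\neq i$, and $\lambda_{i,1}=0$.

{\bf Iteration:} With $\tilde\lambda_{i,t}:=\sum_ja_{ij}\lambda_{j,t}$, player $i$ computes
\begin{align*}
x_{ih,t+1}&=\sum_{k=1}^Na_{ik}x_{kh,t},\quad h\neq i,\\
\tilde x_{i,t+1}&=\arg\min_{x\in\Omega_i}\big\{D_{\phi_i}(x,x_{i,t})\\
&\qquad+\alpha_t\langle x,\nabla_iJ_{i,t}({\bf x}_{i,t})+\gamma\nabla g_{i,t}(x_{i,t})^\top\tilde\lambda_{i,t}\rangle\big\},\\
x_{i,t+1}&=(1-\alpha_t)x_{i,t}+\alpha_t\tilde x_{i,t+1},\\
b_{i,t}&=g_{i,t}(x_{i,t})+\nabla g_{i,t}(x_{i,t})(\tilde x_{i,t+1}-x_{i,t}),\\
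\lambda_{i,t+1}&=\big[\tilde\lambda_{i,t}+\gamma(\gamma b_{i,t}-\beta\tilde\lambda_{i,t})\big]_+.
\end{align*}
\end{algorithm}

Set $u_{i,t}:=\gamma\lambda_{i,t}$ and $d_{i,t}:=\tilde x_{i,t+1}-x_{i,t}$. The vectors $x_t,\tilde x_t,u_t,d_t,b_t$ are obtained by stacking over the players. With $\eta:=\gamma^3$ and $\rho:=\beta\gamma=1/(T+1)$, the dual update reads
\begin{align}\label{dual}
u_{t+1}=[(1-\rho)\tilde u_t+\eta b_t]_+,\quad\tilde u_t:=(A\otimes I_m)u_t,\quad u_1=0.
\end{align}
Also let
\begin{align*}
G_t(x)&:=col(g_{1,t}(x_1),\ldots,g_{N,t}(x_N)),\\
e_t&:=col({\bf x}_{1,t}-x_t,\ldots,{\bf x}_{N,t}-x_t).
\end{align*}
The first lemma accounts for the errors caused by local communication.

\begin{lemma}\label{lem1}
Under Assumptions \ref{as1} and \ref{as4}, $\sum_{t=1}^T\|e_t\|\leq CT^{1-a_1}$, and for every $t\in[T]$,
\begin{align}\label{drift}
\frac{\|u_{t+1}\|^2-\|u_t\|^2}{2\eta}\leq\langle\tilde u_t,b_t-G_t(x_t^*)\rangle+C\eta.
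\end{align}
\end{lemma}

{\em Proof:} See Appendix \ref{appA}. \hfill$\blacksquare$

The inner product in (\ref{drift}) cancels against the mirror step, which leads to the energy inequality.

\begin{lemma}\label{lem2}
Under Assumptions \ref{as1}--\ref{as6}, for every $\tau\in[T]$,
\begin{align}\label{energy}
\sum_{t=1}^\tau\langle F_t(x_t),x_t-x_t^*\rangle+Q_\tau\leq CE,
\end{align}
where
\begin{align*}
Q_\tau&:=\frac{\|u_{\tau+1}\|^2}{2\eta}+\frac{\mu_0}{4}\sum_{t=1}^\tau\frac{\|d_t\|^2}{\alpha_t},\\
E&:=T^{2a_1}(1+\Phi_T^*)+T^{1-a_1}+T^{3a_2-2}.
\end{align*}
\end{lemma}

{\em Proof:} See Appendix \ref{appB}. \hfill$\blacksquare$

The sum in (\ref{energy}) controls the regrets, and $Q_\tau$ controls the violation.

\begin{theorem}\label{thm1}
Let Assumptions \ref{as1}--\ref{as6} hold, and let $\Lambda$ be as in (\ref{Lam}). Then Algorithm \ref{alg1} with the stepsizes (\ref{steps}) satisfies, for every $i\in[N]$,
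\begin{align}
Reg_i(T)&=\mathcal{O}\big(T^{\max\{\frac12+a_1,1-\frac{a_1}{2}\}}+\sqrt{1+\Lambda}\,T^{\frac12+\frac{a_2}{2}}\big)\nonumber\\
&\quad+\mathcal{O}\big(T^{\frac12+a_1}\sqrt{\Phi_T^*}\big),\label{reg}\\
R_g(T)&=\mathcal{O}\big(T^{\max\{1-\frac{a_1}{2},2-\frac{3a_2}{2}\}}\big)\nonumber\\
&\quad+\mathcal{O}\big(T^{\max\{\frac12+\frac{a_1}{2},\frac32+a_1-\frac{3a_2}{2}\}}\sqrt{\Phi_T^*}\big).\label{vio}
\end{align}
\end{theorem}

{\em Proof:}
The last term of (\ref{mono}) is at most $2NL\gamma\Lambda$, and $\gamma T\leq T^{a_2}$. Hence (\ref{energy}) with $\tau=T$ gives $\sum_{t=1}^T\|x_t-x_t^*\|^2\leq C(E+\Lambda T^{a_2})$. Since $J_{i,t}(\cdot,x_{-i,t}^*)$ is $M$-Lipschitz, the Cauchy--Schwarz inequality yields
\begin{align}\label{cs}
|Reg_i(T)|\leq M\Big(T\sum_{t=1}^T\|x_t-x_t^*\|^2\Big)^{1/2}.
\end{align}
As $3a_2-2<a_2$, this proves (\ref{reg}).

Next, let $s_t:=\sum_iu_{i,t}$. Use $[v]_+\geq v$ in (\ref{dual}) and add over the players. The columns of $A$ sum to one, so
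\begin{align}\label{queue}
g_t(x_t)\leq\frac{s_{t+1}-s_t+\rho s_t}{\eta}-\nabla g_t(x_t)d_t.
\end{align}
Sum over $t\in[T]$. Since $s_1=0$, $\rho T\leq1$, and $y\leq z$ implies $\|[y]_+\|\leq\|z\|$, it follows that $R_g(T)\leq CW$, where
\begin{align*}
W:=\frac1\eta\max_{t\in[T+1]}\|s_t\|+\sum_{t=1}^T\|d_t\|.
\end{align*}
Put $Q:=\max_{\tau\in[T]}Q_\tau$ and $S:=T^{1-a_1}+T^{3-3a_2}$. By the definition of $Q_\tau$ and the Cauchy--Schwarz inequality,
\begin{align}\label{W}
W\leq\Big(\frac{2NQ}{\eta}\Big)^{1/2}+\Big(\frac{4Q}{\mu_0}\sum_{t=1}^T\alpha_t\Big)^{1/2}\leq C\sqrt{QS}.
\end{align}
Each inner product in (\ref{energy}) is at least $-2NLM$, so $Q\leq C(T+E)\leq C(T+T^{2a_1}\Phi_T^*)$. Therefore
\begin{align*}
R_g(T)\leq C\big(T^{\frac12}+T^{a_1}\sqrt{\Phi_T^*}\big)\big(T^{\frac{1-a_1}{2}}+T^{\frac{3-3a_2}{2}}\big),
\end{align*}
and multiplying out gives (\ref{vio}). \hfill$\blacksquare$

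\begin{remark}\label{rem1}
In \cite{meng}, $\Lambda$ is absorbed into the $\mathcal{O}$-notation through the constant $C_1$ of Lemma 3 there. With that convention, (\ref{reg}) and (\ref{vio}) are exactly the bounds of \cite[Theorem 1]{meng}. The convention is a real restriction, because Slater's condition bounds $\nu_t$ and not $\nu_t/\gamma$. For a sequence of games fixed in advance, one $\Lambda$ can serve all horizons only if zero is a multiplier of every game in the sequence. Section \ref{sec4} shows that the factor $\sqrt{1+\Lambda}$ in (\ref{reg}) cannot be deleted.
\end{remark}

The proof of the theorem is complete at this point. The same inequalities also cover multipliers that are not small but vary slowly.

\begin{corollary}\label{cor1}
Let $\Psi_T:=\|\nu_1\|+\sum_{t=2}^T\|\nu_t-\nu_{t-1}\|$. Under Assumptions \ref{as1}--\ref{as6}, with $E$ and $S$ as above,
\begin{align*}
Reg_i(T)=\mathcal{O}\big(\sqrt{TE}+\Psi_T\sqrt{TS}\big).
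\end{align*}
In particular, for $a_2\geq\frac34$ the regret rate of \cite[Theorem 1]{meng} holds whenever $\Psi_T$ is bounded, regardless of $\Lambda$.
\end{corollary}

{\em Proof:}
Multiply (\ref{queue}) by $\nu_t^\top\geq0$ and sum over $t\in[\tau]$, using $\|\nu_t\|\leq\Psi_T$ and
\begin{align*}
\sum_{t=1}^\tau\nu_t^\top(s_{t+1}-s_t)=\nu_\tau^\top s_{\tau+1}-\sum_{t=2}^\tau(\nu_t-\nu_{t-1})^\top s_t.
\end{align*}
Together with (\ref{W}), this gives $\sum_{t=1}^\tau\nu_t^\top g_t(x_t)\leq C\Psi_TW\leq C\Psi_T^2S+Q/2$. By (\ref{mono}), (\ref{energy}) and $\nu_t^\top g_t(x_t^*)=0$,
\begin{align*}
\mu\sum_{t=1}^\tau\|x_t-x_t^*\|^2+Q_\tau\leq C(E+\Psi_T^2S)+\frac Q2.
\end{align*}
Maximizing over $\tau$ shows that $Q\leq C(E+\Psi_T^2S)$. Now take $\tau=T$ and apply (\ref{cs}). The last claim holds because $3-3a_2\leq a_2$ for $a_2\geq\frac34$. \hfill$\blacksquare$

\begin{remark}
The recursion for $e_t$ in Appendix \ref{appA} and the step (\ref{cs}) come from \cite{lu}. The mirror step and its telescoping in Appendix \ref{appB} are standard \cite{beck,hall}, and Assumption \ref{as3} is used as in \cite{meng}. The cancellation of $\langle\tilde u_t,b_t\rangle$ and inequality (\ref{queue}) adapt \cite{neely}. What shortens the proof is the combination of these with (\ref{absorb}) below. The four dual estimates of \cite[Lemma 2]{meng} give way to the single inequality (\ref{drift}). The convolution sums, the vector $\lambda$ carried through \cite[Lemmas 2--4]{meng}, and the auxiliary stepsize inequalities all disappear.
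\end{remark}

\section{An Example}\label{sec4}
This section exhibits a game that satisfies Assumptions \ref{as1}--\ref{as6} with $\Phi_T^*=0$, on which Algorithm \ref{alg1} has linear regret for all admissible $a_1,a_2$. The idea is to let one fixed constraint alternate between two rows, so that its price is always stored in the wrong row.

Take $N=m=2$, $a_{ij}=\frac12$, $\Omega_i=[-2,1]$ and $\phi_i(\xi)=\frac12\xi^2$. Let $p_t=col(1,0)$ for odd $t$ and $p_t=col(0,1)$ for even $t$. For $x=col(y,z)$, define
\begin{align*}
J_{1,t}(x)&=\tfrac12(y-1)^2,&g_{1,t}(y)&=(y+1)p_t-2p_{t+1},\\
J_{2,t}(x)&=\tfrac12(z-1-\sin y)^2,&g_{2,t}(z)&=-2p_{t+1}.
\end{align*}
The map $F_t(x)=col(y-1,z-1-\sin y)$ is Lipschitz and $\frac12$-strongly monotone. Each cost and its gradient are bounded, even when the opponent's action ranges over $\mathbb{R}$. At $y=-2$ both entries of $g_t$ are at most $-1$, so Slater's condition holds uniformly in $t$. Thus all the assumptions are met. Moreover, $X_t=[-2,-1]\times[-2,1]$ and $x_t^*=col(-1,1-\sin1)$ for every $t$, since $F_t$ equals $col(-2,0)$ at this point. Hence $\Phi_T^*=0$.

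Start from $x_{1,1}=x_{2,1}=1$. It is claimed that, for all $t$ and $i$,
\begin{align}\label{ind}
x_{i,t}=1,\quad0\leq x_{21,t}\leq1,\quad0\leq u_{i,t}\leq2\eta p_{t+1}.
\end{align}
This is true for $t=1$. Suppose that it holds at time $t$. Then $0\leq\tilde u_{i,t}\leq2\eta p_{t+1}$, and $p_t^\top p_{t+1}=0$ gives $\nabla g_{i,t}(x_{i,t})^\top\tilde u_{i,t}=0$. The cost gradients used by the two players are $0$ and $-\sin x_{21,t}\leq0$, so $\tilde x_{i,t+1}=x_{i,t+1}=1$. Also $x_{21,t+1}=\frac12(1+x_{21,t})\in[0,1]$. Finally $b_{i,t}\leq2p_t-2p_{t+1}$, so (\ref{dual}) gives $0\leq u_{i,t+1}\leq2\eta p_t=2\eta p_{t+2}$. This proves (\ref{ind}) by induction, and consequently
\begin{align*}
Reg_2(T)=\frac{\sin^21}{2}\,T.
\end{align*}

The regret bound of \cite[Theorem 1]{meng} is therefore false if its constants may depend only on the data in Assumptions \ref{as1}--\ref{as6}. Here $\nu_t=2p_t$, and the smallest admissible $\Lambda$ is $2(T+1)^{1-a_2}$. The term $\sqrt{1+\Lambda}\,T^{\frac12+\frac{a_2}{2}}$ in (\ref{reg}) is then of order $T$, which matches the actual regret.

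\section{Conclusion}\label{sec5}
The regret and violation bounds of \cite{meng} were obtained from one energy inequality, in which the averaging step absorbs the disagreement of the dual variables. The violation bound holds under Assumptions \ref{as1}--\ref{as6} alone. A sublinear regret bound for this algorithm requires more, and control of either the size or the variation of the multipliers is sufficient. Whether the dependence on the variation in Corollary \ref{cor1} can be improved is left for future study.

\appendix
\subsection{Proof of Lemma \ref{lem1}}\label{appA}
The blocks $e_{ih,t}:=x_{ih,t}-x_{h,t}$ of $e_t$ satisfy $e_{hh,t}=0$ and
\begin{align*}
e_{ih,t+1}=\sum_{k=1}^Na_{ik}e_{kh,t}-\alpha_td_{h,t},\quad i\neq h.
\end{align*}
Apply (\ref{mix}) for each $h$ and use $\|d_t\|\leq2\sqrt NL$ to get $\|e_{t+1}\|\leq\sigma\|e_t\|+2NL\alpha_t$. Since $\|e_1\|\leq NL$, summation gives $(1-\sigma)\sum_{t=1}^T\|e_t\|\leq NL+2NL\sum_{t=1}^T\alpha_t$, which is the first claim.

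For (\ref{drift}), expand $\|\tilde u_t+(\eta b_t-\rho\tilde u_t)\|^2$ in (\ref{dual}) and use $\rho\leq1$:
\begin{align}
\|u_{t+1}\|^2&\leq(1-2\rho+2\rho^2)\|\tilde u_t\|^2+2\eta\langle\tilde u_t,b_t\rangle+2\eta^2\|b_t\|^2\nonumber\\
&\leq\|\tilde u_t\|^2+2\eta\langle\tilde u_t,b_t\rangle+C\eta^2,\label{sq}
\end{align}
because $\|b_t\|\leq\sqrt NL(1+2M)$. Now write $u_t=col(\bar u,\ldots,\bar u)+w$, where $\bar u\geq0$ is the mean of the blocks $u_{i,t}$. Averaging fixes the first summand and maps $w$ to $\tilde w:=(A\otimes I_m)w$. The blocks of $w$ sum to zero, as do those of $\tilde w$. Hence both are orthogonal to the first summand, and $\|\tilde w\|\leq\sigma\|w\|$ by (\ref{mix}). Since $\bar u^\top g_t(x_t^*)\leq0$,
\begin{align}
&\|\tilde u_t\|^2-\|u_t\|^2+2\eta\langle\tilde u_t,G_t(x_t^*)\rangle\nonumber\\
&=\|\tilde w\|^2-\|w\|^2+2\eta\bar u^\top g_t(x_t^*)+2\eta\langle\tilde w,G_t(x_t^*)\rangle\nonumber\\
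&\leq-(1-\sigma^2)\|w\|^2+2\eta\sqrt NL\|w\|\leq\frac{NL^2\eta^2}{1-\sigma^2}.\label{absorb}
\end{align}
Adding (\ref{sq}) and (\ref{absorb}) and dividing by $2\eta$ proves (\ref{drift}). \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem2}}\label{appB}
Let $\hat F_t:=col(\nabla_1J_{1,t}({\bf x}_{1,t}),\ldots,\nabla_NJ_{N,t}({\bf x}_{N,t}))$ and $D_t:=D(x_t^*,x_t)$. The optimality condition for $\tilde x_{t+1}$, tested at $x_t^*$ and rewritten by (\ref{three}), gives the first inequality in
\begin{align}
&\langle\hat F_t+\nabla G_t(x_t)^\top\tilde u_t,\tilde x_{t+1}-x_t^*\rangle+\frac{\mu_0}{2\alpha_t}\|d_t\|^2\nonumber\\
&\leq\frac{D_t-D(x_t^*,\tilde x_{t+1})}{\alpha_t}\leq\frac{D_t-D(x_t^*,x_{t+1})}{\alpha_t^2}\nonumber\\
&\leq\frac{D_t-D_{t+1}+\sqrt NK\|x_{t+1}^*-x_t^*\|}{\alpha_t^2}=:\Delta_t.\label{mirror}
\end{align}
The second and third inequalities follow from Assumptions \ref{as3} and \ref{as2}, respectively.

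Convexity gives $\nabla G_t(x_t)(\tilde x_{t+1}-x_t^*)\geq b_t-G_t(x_t^*)$, and $\tilde u_t\geq0$. Thus, by (\ref{drift}),
\begin{align*}
\langle\nabla G_t(x_t)^\top\tilde u_t,\tilde x_{t+1}-x_t^*\rangle\geq\frac{\|u_{t+1}\|^2-\|u_t\|^2}{2\eta}-C\eta.
\end{align*}
Assumption \ref{as5} gives $\|\hat F_t-F_t(x_t)\|\leq H\|e_t\|$, so
\begin{align*}
&\langle\hat F_t,\tilde x_{t+1}-x_t^*\rangle\\
&\geq\langle F_t(x_t),x_t-x_t^*\rangle-\sqrt NM\|d_t\|-2\sqrt NLH\|e_t\|.
\end{align*}
Insert these two bounds into (\ref{mirror}) and use $\sqrt NM\|d_t\|\leq\frac{\mu_0}{4\alpha_t}\|d_t\|^2+\frac{NM^2}{\mu_0}\alpha_t$. Summing over $t\in[\tau]$ with $u_1=0$ shows that the left side of (\ref{energy}) is at most
\begin{align*}
\sum_{t=1}^\tau\Delta_t+C\sum_{t=1}^T(\alpha_t+\|e_t\|+\eta).
\end{align*}
By Lemma \ref{lem1}, the second term is at most $C(T^{1-a_1}+T^{3a_2-2})$. For the first, Assumption \ref{as2} gives $0\leq D_t\leq2NLK$, and $\alpha_t^{-2}=t^{2a_1}$ is increasing. Therefore
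\begin{align*}
\sum_{t=1}^\tau\frac{D_t-D_{t+1}}{\alpha_t^2}\leq\sum_{t=1}^\tau\big(t^{2a_1}-(t-1)^{2a_1}\big)D_t\leq2NLKT^{2a_1}.
\end{align*}
Hence $\sum_{t=1}^\tau\Delta_t\leq CT^{2a_1}(1+\Phi_T^*)$, and (\ref{energy}) follows. \hfill$\blacksquare$

\end{document}
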